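# Mixture representations of the matrix generalized inverse Gaussian with applications to exact simulation and Bessel function evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

The matrix generalized inverse Gaussian, $\mathrm{MGIG}_d(p,A,B)$, is a distribution on $d\times d$ positive-definite matrices. It has the Wishart and inverse Wishart as limits and reduces to the generalized inverse Gaussian when $d=1$. Peña and Jauch found two mixture representations for $d=1$, obtained an exact sampler for half-integer $p$, and asked about the matrix case. We give two representations for that case. The first writes the matrix, or its inverse, as a mixture of sums of rank-one Gaussian matrices. The second is a recursion in the dimension. We use them to construct an exact sampler for every $d$ and every real $p$. Its expected number of real-arithmetic operations is bounded by a polynomial in $d$ that does not depend on $p$, $A$ or $B$. The same construction estimates the Bessel function of matrix argument without bias and with uniformly bounded relative variance.

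## 1 Introduction

The matrix generalized inverse Gaussian, written $\mathrm{MGIG}_d(p,A,B)$, is a distribution on real symmetric positive-definite $d\times d$ matrices. It has an order $p\in\mathbb R$ and two positive-definite parameters $A$ and $B$. With respect to $\mu(dX)=|X|^{-(d+1)/2}dX$, its density is $\kappa/\mathcal K_d$, where
$$
\kappa(X;p,A,B)=|X|^{p}\operatorname{etr}\{-(AX+BX^{-1})/2\},\qquad \mathcal K_d(p,A,B)=\int\kappa\,d\mu .
$$
The case $d=1$ is the generalized inverse Gaussian $\mathrm{GIG}(p,a,b)$, with $\mathcal K_1(p,a,b)=2(b/a)^{p/2}K_p(\sqrt{ab})$. In general, $\mathcal K_d$ is a rescaled Bessel function of matrix argument (Herz, 1955).

The distribution goes back to Barndorff-Nielsen et al. (1982). Butler (1998) related it to partitioned Wishart matrices, and Bernadac (1995) represented it as a random continued fraction when $|p|>(d-1)/2$. It appears as a posterior or full conditional distribution in matrix factorization, partial Gaussian graphical models and matrix skew-$t$ models (Fazayeli and Banerjee, 2016; Hamura et al., 2024).

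For $d=1$, Peña and Jauch (2024) derived two mixture representations. One gives a geometrically ergodic Gibbs sampler, and the other gives an exact sampler for half-integer $p$ by a recursion in $p$. They left matrix-variate representations as an open question. We provide a mixture representation (Proposition 1) and a recursion in $d$ (Proposition 3). Our main result, Proposition 4, is an exact sampler for all $d$, $p$, $A$ and $B$, with expected cost polynomial in $d$ uniformly in the parameters.

Scalar simulation is well understood. Devroye (2014) and Hörmann and Leydold (2014) give uniformly fast generators. The loop-free method of Devroye (2026) applies to the logarithm of a GIG variable once $K_p$ is available.

For matrices, the usual tools are importance sampling (Fazayeli and Banerjee, 2016) and Markov chains (Hamura et al., 2024). The latter authors report that no direct method is known unless a parameter has rank one. Rejection from the Wishart obtained by dropping $B$ is valid for $p>(d-1)/2$, but its acceptance probability tends to zero as $B$ grows. General log-concave samplers apply to $X$ or $X^{-1}$ only when $|p|\ge(d+1)/2$. For $d\ge2$, we know of no earlier sampler, exact or approximate, with a polynomial cost bound over the whole family.

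Our result concerns complexity. The polynomial has high degree, and we do not claim that the algorithm competes with Markov chains in practice. It also uses rejection, unlike the half-integer algorithm of Peña and Jauch. Proofs and pseudocode are collected in the appendix.

### 1.1 Notation

We write $|X|$ for the determinant, $\operatorname{etr}=\exp\circ\operatorname{tr}$, and $\Delta(y)=\prod_{i<j}|y_j-y_i|$. The $n\times n$ Wishart distribution with $\nu>n-1$ degrees of freedom and identity scale is $\mathrm W_n(\nu)$, and $\Gamma_n$ is the multivariate gamma function.

Costs refer to the real-arithmetic model of random variate generation (Devroye, 1986). Arithmetic operations, comparisons, square roots, exponentials, logarithms, and uniform or standard normal draws each cost one unit.

The measure $\mu$ is invariant under $X\mapsto X^{-1}$ and $X\mapsto GXG^\top$, and
$$
\begin{aligned}
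\kappa(X^{-1};p,A,B)&=\kappa(X;-p,B,A),\\
\kappa(GXG^\top;p,A,B)&=|GG^\top|^{p}\,\kappa(X;p,G^\top AG,G^{-1}BG^{-\top}).
\end{aligned}\tag{1}
$$
We may therefore assume that $p=-q\le0$. The parameters are in *standard form* if, in addition,
$$
A=\operatorname{diag}(a_i),\qquad B=\operatorname{diag}(b_i),\qquad b_i=a_i+2q,\qquad b_1\ge\dots\ge b_d .
$$
To reach this form, write $B=LL^\top$ and $L^\top AL=O\operatorname{diag}(\omega_i^2)O^\top$, with $O$ orthogonal and $\omega_1\ge\dots\ge\omega_d>0$. Then take $b_i=q+(q^2+\omega_i^2)^{1/2}$ and $G=LO\operatorname{diag}(b_i^{-1/2})$.

## 2 Mixture representations

We first express the MGIG through conditionally independent Gaussian vectors. We then give a finite version of this representation, followed by the recursion in $d$.

The ordered eigenvalues of a $\mathrm W_n(n+\alpha)$ matrix, $\alpha>-1$, have density proportional to
$$
\Delta(\lambda)\prod_{j=1}^n\lambda_j^{(\alpha-1)/2}e^{-\lambda_j/2},\qquad 0<\lambda_1<\dots<\lambda_n. \tag{2}
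$$
By Theorem 1 of Ramírez and Rider (2009), there is a random sequence $0<\Lambda_1<\Lambda_2<\cdots$ such that $(n\lambda_1,\dots,n\lambda_J)$ converges in law to $(\Lambda_1,\dots,\Lambda_J)$ for every $J$. It is called the hard-edge process, and we denote its law by $P_\alpha$.

**Proposition 1.** *Let $q\ge0$. For $0<y_1<\dots<y_d<\Lambda_1$, put*
$$
D(y,\Lambda)=\Delta(y)\prod_{i=1}^d\frac{y_i^{q-1/2}}{|y_iI+AB|^{1/2}}\ \prod_{j\ge1}\frac{\prod_{i=1}^d(1-y_i/\Lambda_j)}{|I+AB/\Lambda_j|^{1/2}},
$$
*and put $D=0$ otherwise. The measure $D(y,\Lambda)\,dy\,P_{d+2q}(d\Lambda)$ has finite positive mass. Draw $(y,\Lambda)$ from its normalization and let $Y=(y_1,\dots,y_d,\Lambda_1,\Lambda_2,\dots)$. Given $Y$, draw independent vectors $Z_j\sim\mathrm{Normal}(0,(A+Y_jB^{-1})^{-1})$. Then the series below converges almost surely, and*
$$
\sum_{j\ge1}Z_jZ_j^\top\sim\mathrm{MGIG}_d(-q,A,B).
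$$

The mixing variables are points on a line, and their law depends on $A$ and $B$ only through the eigenvalues of $AB$. Positive orders are covered by inversion. Proposition 1 is the limit of a finite representation of the matrix Kummer distribution (for this family, see Kołodziejek, 2017).

**Proposition 2.** *Let $q\ge0$, let $n\ge d$ be an integer, let $\nu=n+2q$, and let $C$ be positive definite. Draw $0<\lambda_1<\dots<\lambda_n$ with density proportional to*
$$
\Delta(\lambda)\prod_{j=1}^nw(\lambda_j),\qquad w(\lambda)=\lambda^{q-1/2}e^{-\lambda/2}|\lambda I+AC|^{-1/2}. \tag{3}
$$
*Given $\lambda$, draw independent $Z_j\sim\mathrm{Normal}(0,(A+\lambda_jC^{-1})^{-1})$. Then $X=\sum_{j=1}^nZ_jZ_j^\top$ has $\mu$-density proportional to*
$$
\tilde\kappa(X)=|X|^{-q}\,|I+CX^{-1}|^{-\nu/2}\operatorname{etr}(-AX/2).
$$

Peña and Jauch obtain their continuous mixture by writing a power of $x$ as a gamma integral. The corresponding Wishart integral is not available for every exponent. We avoid this restriction by putting $X=ZZ^\top$, with $Z$ of size $d\times n$, and using
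$$
|I_d+C^{-1}ZZ^\top|^{-\nu/2}=|I_n+Z^\top C^{-1}Z|^{-\nu/2}=\mathbb E\operatorname{etr}(-WZ^\top C^{-1}Z/2),\qquad W\sim \mathrm W_n(\nu). \tag{4}
$$
The requirement $\nu>n-1$ holds for every real $q\ge0$.

This exchange of dimensions is a standard device in random matrix dualities (Desrosiers, 2009; Forrester, 2025). For complex matrices, Bertola and Cafasso (2016) connected hard-edge averages with matrix Bessel integrals, and Assiotis (2019) described the inverse Wishart as a mixture over a hard-edge process.

The next result removes one dimension at the price of a weight that is close to one when $b_1$ is large.

**Proposition 3.** *Let $d\ge2$ and let $(-q,A,B)$ be in standard form, with $A=\operatorname{diag}(a,A_0)$, $B=\operatorname{diag}(b,B_0)$ and $b\ge6d$. Put $\Theta=A_0(bI+A_0)^{-1}$, $\tau=\operatorname{tr}\Theta$ and $\eta=(d-1-\tau)/2$. Draw independently*
$$
x\sim\mathrm{GIG}(\eta-q,a,b),\qquad T\sim\mathrm{MGIG}_{d-1}(-q,A_0,B_0-\Theta),
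$$
*and then $v\sim\mathrm{Normal}(0,(xA_0+bT^{-1})^{-1})$. Define*
$$
X=\begin{pmatrix}x&xv^\top\\ xv&T+xvv^\top\end{pmatrix},\qquad
\rho_1=\frac{x^{\tau/2}\operatorname{etr}\{\Theta(I-T^{-1})/2\}}{|I-\Theta+x\Theta T|^{1/2}}. \tag{5}
$$
*Then $\rho_1\le1$ and $\mathbb E\rho_1\ge\exp(-3d^2/b)$. The law of $X$, reweighted by $\rho_1$, is $\mathrm{MGIG}_d(-q,A,B)$.*

## 3 Exact sampling and Bessel function evaluation for real $p$

The representations of Section 2 combine into a single rejection sampler.

**Proposition 4.** *For every $d\ge1$, every $p\in\mathbb R$, and all positive-definite $A$ and $B$, Algorithm 1 returns an exact draw from $\mathrm{MGIG}_d(p,A,B)$. Each trial is accepted with probability greater than $1/300$. After one $d\times d$ symmetric eigendecomposition, the expected number of operations is $O(d^{20}\log(2d))$, with an absolute implied constant.*

The algorithm uses the two constants
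$$
R=16d^3,\qquad n=4d^2R=64d^5. \tag{6}
$$
It applies Proposition 3 as long as the largest $b_i$ is at least $R$. The block that remains has all $b_i<R$, and the distribution in Proposition 2 is an efficient proposal for it. This holds however small the eigenvalues of $AB$ are. If $|p|\ge8d^3$, only the recursion is used and the cost is $O(d^4)$.

It remains to draw from (3). This density is log-concave in the variables $\log\lambda_j$, and its partial integrals are Pfaffians. Edelman et al. (2026) give a general sampler for Pfaffian point processes. We need an operation count that is uniform over the weights $w$, so we give a separate construction, using tangent envelopes in the manner of Gilks and Wild (1992).

**Example.** *Let $z_1,\dots,z_N\mid\Sigma$ be independent $\mathrm{Normal}(0,\Sigma)$ vectors, with $N\ge d$. Give $\Sigma$ a Wishart prior with $m>d-1$ degrees of freedom and scale $A^{-1}$. The posterior is*
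$$
\mathrm{MGIG}_d\Big((m-N)/2,\ A,\ \textstyle\sum_iz_iz_i^\top\Big).
$$
*If $|m-N|\le d-1$, neither $\Sigma$ nor $\Sigma^{-1}$ has a log-concave posterior density, and dropping either matrix parameter leaves an improper density. Proposition 4 still gives independent posterior draws, with a cost bound that does not depend on the data or the prior.*

The mass of the envelope is known, so the trials also estimate the normalizing constant. This constant is often handled by a Laplace approximation (Butler and Wood, 2003).

**Proposition 5.** *One trial of Algorithm 1 yields an estimator $\widehat{\mathcal K}$ such that*
$$
\mathbb E\widehat{\mathcal K}=\mathcal K_d(p,A,B),\qquad \operatorname{Var}\widehat{\mathcal K}\le300\,\mathcal K_d(p,A,B)^2 .
$$
*The only special functions required are $O(d^5)$ gamma values and at most $d$ scalar Bessel values. For $\varepsilon,\delta\in(0,1/2)$, $O(\varepsilon^{-2}\log(1/\delta))$ trials give relative error at most $\varepsilon$ with probability at least $1-\delta$.*

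## 4 Conclusions

We represented the MGIG as a mixture of sums of rank-one Gaussian matrices and related it to an MGIG of lower dimension. As a consequence, exact simulation and randomized evaluation of the normalizing constant have polynomial cost, uniformly over the family. We have not optimized the constants or implemented the algorithm. Lowering the exponent and analyzing finite-precision arithmetic are natural next steps. The dominant cost is sampling from (3), so a faster method for that density would improve Proposition 4 directly.

## A Appendix

Section A.1 proves the propositions, and Section A.2 states the algorithms.

### A.1 Proofs of Propositions

We use standard Wishart formulas from Muirhead (1982) and two facts about log-concave densities. Their marginals are log-concave, and so are their univariate distribution and survival functions (Prékopa, 1973). On the line, each side of the mean has probability at least $1/e$ (Lovász and Vempala, 2007). Throughout, $h$ is a bounded measurable function.

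#### Proof of Proposition 1

We use Proposition 2, which is proved independently below. Let $\alpha=d+2q\ge1$. Let $\Lambda^{(n)}=(n\lambda_1,\dots,n\lambda_n)$ under (2), and set $1/\Lambda_j^{(n)}=0$ for $j>n$.

**Two uniform estimates.** Let $W'$ be the leading $(n-J)\times(n-J)$ block of a $\mathrm W_n(n+\alpha)$ matrix, where $1\le J<n$. Interlacing gives $\sum_{j>J}1/\lambda_j\le\operatorname{tr}(W'^{-1})$, whose mean is $(n-J)/(\alpha+J-1)$. Hence
$$
\mathbb E\sum_{j>J}1/\Lambda^{(n)}_j\le1/J .
$$
Fatou's lemma gives the same bound for $\Lambda$. Together with finite-dimensional convergence, this shows that $(1/\Lambda_j^{(n)})_j$ converges in law in $\ell^1$ to $(1/\Lambda_j)_j$.

In particular, $\sum_j1/\Lambda_j<\infty$, so $D>0$ on its stated domain. The series $\sum_jZ_jZ_j^\top$ converges because its trace has conditional mean at most $\operatorname{tr}(B)\sum_j1/Y_j$.

Since $\alpha\ge1$, the density (2) is log-concave, and so is the survival function of $\Lambda_1^{(n)}$. By tightness, there is $t_0$ with $\Pr(\Lambda_1^{(n)}>t_0)\le1/2$ for all $n$. Thus $\Pr(\Lambda_1^{(n)}>t)\le2^{-t/t_0}$ for $t\ge t_0$. Also,
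$$
\int D(y,\Lambda)\,dy\le c\,\Lambda_1^{d^2/2+dq},
$$
where $c$ depends only on $d,q,A,B$. The variables $\int D(y,\Lambda^{(n)})\,dy$ are therefore uniformly integrable, and the limiting mass is finite.

**Passage to the limit.** Let $X_n$ be the matrix of Proposition 2 with $n+d$ points and $C=B/n$. Multiply the points by $n$ and separate the smallest $d$ from the others. For a remaining point $s$, use
$$
\prod_{i\le d}(s-y_i)\,|sI+AB|^{-1/2}=s^{d/2}\prod_{i\le d}(1-y_i/s)\,|I+AB/s|^{-1/2}.
$$
The exponent of $s$ becomes $q-1/2+d/2=(\alpha-1)/2$. So $\mathbb Eh(X_n)$ is proportional to
$$
\mathbb E\int D(y,\Lambda^{(n)})\,e^{-\sum_iy_i/(2n)}\ \mathbb E\Big[h\Big(\sum_jZ_jZ_j^\top\Big)\,\Big|\,y,\Lambda^{(n)}\Big]\,dy, \tag{7}
$$
with a constant of proportionality that does not depend on $h$.

Take $h$ bounded and Lipschitz, and realize the $\ell^1$ convergence almost surely. Then $D(y,\Lambda^{(n)})\to D(y,\Lambda)$ for almost every $y$. Write $Z_j=(A+Y_jB^{-1})^{-1/2}\xi_j$ with common standard normal vectors $\xi_j$. Each term converges, and the expected traces of the tails are uniformly small, so the inner expectation converges. Dominated convergence in $y$ and uniform integrability allow us to pass to the limit in (7). Thus $X_n$ converges in law to the series in the proposition.

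On the other hand, the $\mu$-density of $X_n$ is proportional to
$$
|X|^{-q}|I+BX^{-1}/n|^{-(n+d+2q)/2}\operatorname{etr}(-AX/2),
$$
which tends pointwise to $\kappa(X;-q,A,B)$. Fix $n_0>d+2q$. Since $(1+t/n)^{-n}$ decreases in $n$, for $n\ge n_0$ this function is bounded by a constant times $|X|^{n_0/2-q}\operatorname{etr}(-AX/2)$, which is $\mu$-integrable. The limit law is therefore $\mathrm{MGIG}_d(-q,A,B)$. ∎

#### Proof of Proposition 2

We have $\tilde\kappa(X)=|C|^{-\nu/2}|X|^{n/2}|I+C^{-1}X|^{-\nu/2}\operatorname{etr}(-AX/2)$. The map $Z\mapsto ZZ^\top$ sends Lebesgue measure on $d\times n$ matrices to $\pi^{nd/2}\Gamma_d(n/2)^{-1}|X|^{n/2}\mu(dX)$. By (4),
$$
\int h\tilde\kappa\,d\mu=\frac{\Gamma_d(n/2)}{\pi^{nd/2}|C|^{\nu/2}}\ \mathbb E\int h(ZZ^\top)\operatorname{etr}\{-(AZZ^\top+C^{-1}ZWZ^\top)/2\}\,dZ .
$$
Multiplying $Z$ on the right by an orthogonal matrix preserves $dZ$ and $ZZ^\top$, so we may replace $W$ by $\operatorname{diag}(\lambda_j)$. The exponential then factors over the columns of $Z$. Column $j$ is Gaussian with precision $A+\lambda_jC^{-1}$ and total mass $(2\pi)^{d/2}|C|^{1/2}|\lambda_jI+AC|^{-1/2}$.

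The eigenvalues of $W$ follow (2) with $\alpha=2q$. Inserting the normalizing constant of that density gives
$$
\int h\tilde\kappa\,d\mu=\frac{2^{n(d-\nu)/2}\pi^{n^2/2}\Gamma_d(n/2)}{|C|^{q}\,\Gamma_n(\nu/2)\Gamma_n(n/2)}\int_{0<\lambda_1<\dots<\lambda_n}\mathbb E[h(X)\mid\lambda]\,\Delta(\lambda)\prod_jw(\lambda_j)\,d\lambda. \tag{8}
$$
Both sides are finite for $h=1$, since $|\lambda I+AC|\ge|AC|$. ∎

#### An integration by parts inequality

Put $\varphi(t)=(t-1)/(t+1)$. For a function $U$ on positive-definite matrices, let $\partial U(X)$ be its derivative at $X$ in the direction $X\varphi(X)$.

**Lemma 1.** *Let the $k\times k$ matrix $X$ have $\mu$-density proportional to $e^{-U/2}$, where $U$ is smooth and $\partial U$ is bounded below. Then $\mathbb E\,\partial U(X)\le k(k+1)/2$.*

*Proof.* Let $N=(I+X)^{-1}$, so that $X\varphi(X)=X-2I+2N$. The map $H\mapsto NHN$ on symmetric matrices has trace $\{(\operatorname{tr}N)^2+\operatorname{tr}N^2\}/2$. Also, $\partial\log|X|=k-2\operatorname{tr}N$. The divergence of $X\varphi(X)$ with respect to $\mu$ is therefore
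$$
\{k\operatorname{tr}N-(\operatorname{tr}N)^2\}+\operatorname{tr}(N-N^2)\le k^2/4+k/4 .
$$
The function $r(X)=\log\operatorname{tr}(X+X^{-1})$ has compact sublevel sets and satisfies $|\partial r|\le1$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Integration by parts gives
$$
\mathbb E[\chi(\epsilon r)\,\partial U]\le k(k+1)/2+2\epsilon\|\chi'\|_\infty .
$$
Let $\epsilon\to0$ and apply Fatou's lemma. ∎

#### Proof of Proposition 3

Put $m=d-1$. The diagonal entries $\theta_j$ of $\Theta$ lie in $(0,1/2]$, so $\tau\le m/2$. The matrix $B_0-\Theta$ is positive definite because $\Theta\prec A_0\preceq B_0$.

**The representation.** In the coordinates (5), $|X|=x|T|$ and $\mu(dX)=x^{m/2}|T|^{-1/2}\mu(dx)\mu(dT)\,dv$. Moreover,
$$
\operatorname{tr}(AX+BX^{-1})=ax+b/x+\operatorname{tr}(A_0T+B_0T^{-1})+v^\top(xA_0+bT^{-1})v .
$$
So $v$ has the stated conditional law. Integrating it out leaves the product of $\kappa(x;-q,a,b)$, $\kappa(T;-q,A_0,B_0)$ and $(2\pi x)^{m/2}|bI+xA_0T|^{-1/2}$. Since $|bI+xA_0T|=|bI+A_0|\,|I-\Theta+x\Theta T|$, we obtain
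$$
\int h\kappa\,d\mu=c_1\,\mathcal K_{m}(-q,A_0,B_0-\Theta)\,\mathbb E[\rho_1h(X)],\qquad
c_1=\frac{(2\pi)^{m/2}\mathcal K_1(\eta-q,a,b)}{e^{\tau/2}|bI+A_0|^{1/2}}. \tag{9}
$$

**The upper bound.** Let $J$ be a random set containing each $j$ independently with probability $\theta_j$. Expansion in principal minors gives $|I-\Theta+x\Theta T|=\mathbb E_J[x^{\#J}|T_J|]$. Since $(T_J)^{-1}\preceq(T^{-1})_J$,
$$
\log|T_J|\ge\operatorname{tr}\{I-(T_J)^{-1}\}\ge\sum_{j\in J}\{1-(T^{-1})_{jj}\}.
$$
Jensen's inequality now gives $\log|I-\Theta+x\Theta T|\ge\tau\log x+\operatorname{tr}\{\Theta(I-T^{-1})\}$, which says that $\rho_1\le1$.

**The lower bound.** Let $V=T+T^{-1}-2I\succeq0$ and $Q=\operatorname{tr}(\Theta V)$. Using $\log t\le t-1$ twice,
$$
-2\log\rho_1\le Q+(x-1)\operatorname{tr}(\Theta T)+\tau(1/x-1). \tag{10}
$$

The law of $T$ has the form in Lemma 1, with $U=\operatorname{tr}\{A_0T+(B_0-\Theta)T^{-1}\}+2q\log|T|$. Because $B_0=A_0+2qI$,
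$$
\partial U=\operatorname{tr}(A_0V)+2q\operatorname{tr}\{(I-T^{-1})\varphi(T)\}+\operatorname{tr}\{\Theta T^{-1}\varphi(T)\}.
$$
The middle term is nonnegative. For the last term, note that $\varphi(t)/t+(t-1)^2/t=t(t-1)/(t+1)\ge-1/4$. As $A_0\succeq b\Theta$, we get $\partial U\ge(b-1)Q-\tau/4$. Lemma 1 yields
$$
\mathbb EQ\le\frac{d(d-1)/2+\tau/4}{b-1}\le\frac{d^2}{b}.
$$

Integration by parts in the GIG density gives
$$
a\,\mathbb Ex^2+2(q-\eta-1)\mathbb Ex=b,\qquad b\,\mathbb E(1/x)=a\,\mathbb Ex+2q-2\eta .
$$
If $\mathbb Ex\ge1$, then $\mathbb Ex^2\ge\mathbb Ex$, and the first identity implies $(b-d-1)\mathbb Ex\le b$. Thus in all cases $\mathbb Ex\le1+\epsilon$, where $\epsilon=2d/b\le1/3$. The second identity then gives $\mathbb E(1/x)\le1+\epsilon$.

Finally, $0\le\operatorname{tr}(\Theta T)\le Q+2\tau$, and $x$ is independent of $T$. By (10),
$$
\mathbb E(-2\log\rho_1)\le(1+\epsilon)\mathbb EQ+3\epsilon\tau\le5d^2/b .
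$$
Jensen's inequality completes the proof. ∎

#### Lemmas for Proposition 4

From now on, $R$ and $n$ are given by (6), and $k\le d$ is the dimension of the current block.

**Lemma 2.** *Let $(-q,A,B)$ be in standard form in dimension $k$, with $b_1\le R$. In Proposition 2, take $C=B(\nu I-B)^{-1}$. Define*
$$
M=B^{1/2}(X^{-1}-I)B^{1/2}/\nu,\qquad\rho_2=|I+M|^{\nu/2}\operatorname{etr}(-\nu M/2).
$$
*Then $\rho_2\le1$ and $\kappa=c_2\rho_2\tilde\kappa$, where $c_2=|I-B/\nu|^{-\nu/2}\operatorname{etr}(-B/2)$. Under the law of Proposition 2, $\mathbb E\rho_2\ge1/(2e)$.*

*Proof.* Put $S=X^{-1}$ and $\theta=R/\nu\le1/(4d^2)$. The eigenvalues $m_i$ of $M$ exceed $-\theta$. The first two claims follow from $\log(1+m_i)\le m_i$ and $|I+CS|=|I+M|/|I-B/\nu|$.

The law of $S$ has the form in Lemma 1, with $U=\operatorname{tr}(AS^{-1})-2q\log|S|+\nu\log|I+M|$. Since $S^{-1}\varphi(S)\preceq\varphi(S)$ and $A+2qI=B$,
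$$
\partial U\ge\operatorname{tr}\{(I+M)^{-1}B^{1/2}S\varphi(S)B^{1/2}\}-\operatorname{tr}\{B^{1/2}\varphi(S)B^{1/2}\}.
$$
Define $\Psi=B^{1/2}(S-I)(S+I)^{-1}(S-I)B^{1/2}$. Then
$$
B^{1/2}S\varphi(S)B^{1/2}=(\nu M+\Psi)/2,\qquad B^{1/2}\varphi(S)B^{1/2}=(\nu M-\Psi)/2,
$$
and
$$
\Psi=\nu M(M+2B/\nu)^{-1}M\succeq\nu M(M+2\theta I)^{-1}M .
$$
Substitution gives
$$
\partial U\ge\frac\nu2\sum_i\frac{m_i^2}{1+m_i}\Big(\frac{2+m_i}{m_i+2\theta}-1\Big)=\nu(1-\theta)\sum_i\psi(m_i),\qquad
\psi(t)=\frac{t^2}{(1+t)(t+2\theta)} .
$$
By Lemma 1 and Markov's inequality, $\sum_i\psi(m_i)\le8d^2/(3\nu)$ with probability at least $1/2$.

The function $\psi$ increases on $(0,\infty)$, and $\psi(\theta)\ge4R/(15\nu)>8d^2/(3\nu)$. On this event, therefore, every $m_i<\theta$. Using $\log(1+t)\ge t/(1+t)$, we find
$$
-\log\rho_2\le\frac\nu2\sum_i\frac{m_i^2}{1+m_i}\le\frac{3\theta\nu}2\sum_i\psi(m_i)\le4\theta d^2\le1 .
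$$
Hence $\mathbb E\rho_2\ge1/(2e)$. ∎

The next lemma adapts the log-concave rejection method in Devroye (1986, Chapter VII) to a density whose mode is unknown.

**Lemma 3.** *Let $f$ be a log-concave density with distribution function $F$. Suppose we know a point $v$ with $\delta=\min\{F(v),1-F(v)\}>0$, and put $\ell=\log(1/\delta)$. An exact draw from $f$ can be made with an expected $O(\log(2+\ell))$ operations and evaluations of $f$ and $F$.*

*Proof.* The function $f\circ F^{-1}$ is concave on $(0,1)$, since its derivative $(\log f)'\circ F^{-1}$ is nonincreasing.

We first find $x_0$ with $1/6\le F(x_0)\le5/6$. If $\delta\ge1/6$, take $x_0=v$. Otherwise, by reflection, assume $F(v)=\delta$, and let $v+t_*$ be the median. Concavity of $\log F$ gives $t_*\ge\delta/f(v)$. Concavity of $f\circ F^{-1}$ gives $f\ge f(v)/2$ on $[v,v+t_*]$, so $t_*\le1/f(v)$.

Thus $\log t_*$ lies in a known interval of length $\ell$. Bisection finds $t\in[e^{-1/\ell}t_*,t_*]$ in $O(\log(2+\ell))$ steps. Since $t\ge(1-1/\ell)t_*$, concavity gives $\log F(v+t)\ge-\log2-1$. We take $x_0=v+t$.

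Let $c=f(x_0)$. Concavity of $f\circ F^{-1}$ implies $f\le6c$. Suppose that $z=c|x-x_0|>1$ and $f(x)=ce^{-r}$. Integrating the log-linear interpolant between $x_0$ and $x$ gives $1\ge z\int_0^1e^{-rs}ds$. Hence $r>0$ and $z\le r/(1-e^{-r})\le1+r$. It follows that
$$
f(x)\le6e\,c\,e^{-c|x-x_0|}\qquad\text{for all }x .
$$
Rejection from this Laplace envelope takes $12e$ trials on average. ∎

Let $\gamma_1,\dots,\gamma_k$ be the eigenvalues of $AC$. In the variables $u_j=\log\lambda_j$, the density (3) is proportional to $\Delta(e^u)\prod_jg(u_j)$, where
$$
\log g(u)=(q+\tfrac12)u-\tfrac12e^u-\tfrac12\sum_{i=1}^k\log(e^u+\gamma_i).
$$

**Lemma 4.** *Let $0\le2q\le n$. There is a function $\hat g\ge g$ such that the density proportional to*
$$
\Delta(e^u)\prod_{j=1}^n\hat g(u_j),\qquad u_1<\dots<u_n, \tag{11}
$$
*can be normalized and sampled exactly in an expected $O(n^4\log n)$ operations, uniformly in $q$ and $\gamma_1,\dots,\gamma_k>0$. Under this density, $\rho_3=\prod_jg(u_j)/\hat g(u_j)$ has mean at least $e^{-3}/2$.*

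*Proof.* **Step 1: the envelope.** Let $t_l=l^2/n$ for $0\le l\le\lceil2n^{3/2}\rceil$. The largest value, $\bar t$, lies in $[4n^2,9n^2]$. Put
$$
L_0(u)=\max_l\ t_l(1+u-\log t_l),
$$
where the term $l=0$ is zero. The other terms are tangents to $e^u$, so $L_0\le e^u$. If $y=e^u\le\bar t$ and $t$ is the largest $t_l\le y$, then
$$
e^u-L_0(u)\le(y-t)^2/y\le4(\sqrt y-\sqrt t)^2\le4/n .
$$

For $1\le i\le k$, let $L_i(u)$ be the maximum, over $s\in\{0,1/(nd),2/(nd),\dots,1\}$, of
$$
su+(1-s)\log\gamma_i-s\log s-(1-s)\log(1-s).
$$
Put $s_*=e^u/(e^u+\gamma_i)$. The difference between $\log(e^u+\gamma_i)$ and the displayed expression is the Kullback–Leibler divergence of Bernoulli$(s)$ from Bernoulli$(s_*)$. It lies between $0$ and $(s-s_*)^2/\{s_*(1-s_*)\}$. Rounding $s_*$ to the grid toward the nearer of $0$ and $1$ shows that
$$
0\le\log(e^u+\gamma_i)-L_i(u)\le2/(nd).
$$

Define $\log\hat g(u)=(q+\frac12)u-\frac12\sum_{i=0}^kL_i(u)$. Then $\hat g\ge g$, and $\log(\hat g/g)\le3/n$ when $e^u\le\bar t$. The function $\log\hat g$ is concave and piecewise linear. Its $O(n^{3/2})$ breakpoints are the intersections of consecutive lines within each $L_i$. Its first slope is $q+1/2$, and its last slope lies in $[-5n^2,-n)$. In particular, (11) is integrable.

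**Step 2: the mean weight.** The integral of (11) is unchanged when all $u_j$ are shifted by the same amount. Since $\log\hat g$ is Lipschitz, we may differentiate in the shift to get
$$
n(n-1)/2+\mathbb E\sum_j(\log\hat g)'(u_j)=0 .
$$
Every $L_i'$ is nonnegative, so $\mathbb E\sum_jL_0'(u_j)\le n(n+2q)\le2n^2$. When $e^u>\bar t$, we have $L_0'(u)=\bar t\ge4n^2$. Thus all $e^{u_j}\le\bar t$ with probability at least $1/2$, and on that event $\rho_3\ge e^{-3}$.

**Step 3: the conditional distributions.** We draw $u_1,\dots,u_n$ in order, with $u_0=-\infty$. For a polynomial $P$ of degree $n-r$ that is positive on $(e^t,\infty)$, put
$$
J_r(P,t)=\int_{t<s_1<\dots<s_r}\Delta(e^s)\prod_{i=1}^rP(e^{s_i})\hat g(s_i)\,ds,\qquad J_0=1 .
$$
The integral of (11) is $J_n(1,-\infty)$. Given $u_1,\dots,u_{j-1}$, let $r=n-j+1$ and $P(y)=\prod_{i<j}(y-e^{u_i})$. For $t>u_{j-1}$, the conditional distribution function $F$ and density $f$ of $u_j$ satisfy
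$$
1-F(t)=\frac{J_r(P,t)}{J_r(P,u_{j-1})},\qquad
f(t)=\frac{P(e^t)\hat g(t)\,J_{r-1}\big((y-e^t)P(y),\,t\big)}{J_r(P,u_{j-1})}.
$$
The density $f$ is log-concave because (11) is. Indeed, $\log(e^{s'}-e^s)=s'+\log(1-e^{s-s'})$ is concave on $s<s'$.

The integrand of $J_r$ is $\det[\phi_l(s_i)]$, where $\phi_l(s)=e^{(l-1)s}P(e^s)\hat g(s)$. By de Bruijn (1955), for even $r$ the integral is the Pfaffian of the matrix with entries
$$
\iint_{t<s<s'}\{\phi_l(s)\phi_{l'}(s')-\phi_{l'}(s)\phi_l(s')\}\,ds\,ds' .
$$
For odd $r$, this matrix is bordered skew-symmetrically by the integrals $\int_t^\infty\phi_l$.

Each $\phi_l$ is a linear combination of the $n$ functions $e^{is}\hat g(s)$, $0\le i<n$. The single and double integrals of these functions are elementary on each piece. We tabulate them at the breakpoints, from right to left, in $O(n^{7/2})$ operations. After that, any value of $J_r$ requires $O(n^2)$ operations for the incomplete piece, two matrix products, and the square root of a determinant. So $f$ and $F$ can each be evaluated in $O(n^3)$ operations.

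**Step 4: a starting point.** Let $V$ have density $G(s)\propto P(e^s)\hat g(s)\mathbf 1(s>u_{j-1})$, and take $v=\mathbb EV$. This mean is a ratio of sums of $O(n^{5/2})$ elementary integrals. The density $G$ is log-concave, so each side of $v$ has $G$-probability at least $1/e$. The ratio $f/G$ is nonincreasing, and hence $F(v)\ge1/e$.

We now bound $1-F(v)$. The support of $G$ extends to $+\infty$, and the slope of $\log G$ is at least $-5n^2$ there. Therefore $G\le5n^2$. Fix real $s_2,\dots,s_r$, and put
$$
\Pi(s)=\prod_{i\ge2}|e^s-e^{s_i}|,\qquad\Pi_*=\prod_{i\ge2}\max(e^v,e^{s_i}),\qquad\epsilon=\frac1{100n^3}.
$$
If $V\le v$, then $\Pi(V)\le\Pi_*$. With probability at least $1/e-1/10>1/4$, we have $V>v$ and $|V-s_i|\ge\epsilon$ for all $i$. In that case $\Pi(V)\ge(\epsilon/2)^n\Pi_*$. Consequently,
$$
\mathbb E[\Pi(V);V>v]\ge\tfrac15(\epsilon/2)^n\,\mathbb E\,\Pi(V).
$$
Apply this inequality to each coordinate in turn in the symmetric integral $\int_{\mathbb R^r}\Delta(e^s)\prod_iG(s_i)\,ds$. It gives
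$$
1-F(v)\ge\{(\epsilon/2)^n/5\}^n .
$$

Lemma 3 thus applies with $\ell=O(n^2\log n)$. Each $u_j$ costs an expected $O(n^3\log n)$ operations, whatever the earlier draws were. Summing over $j$ completes the proof. ∎

#### Proof of Proposition 4

We show by induction on $k$ that Algorithm 2 returns a matrix $X$ and a weight $\rho\in(0,1]$ such that
$$
\int h\kappa\,d\mu=\mathcal Z\,\mathbb E[\rho\,h(X)]\qquad\text{for all }h, \tag{12}
$$
where $\mathcal Z$ is deterministic. The changes of variables (1) preserve this property. It is therefore enough to consider the standard form, where there are three cases.

**Case $b_1<R$.** Here $2q<b_1<n$, so Lemmas 2 and 4 apply. By (8), identity (12) holds with $\rho=\rho_2\rho_3$. The constant $\mathcal Z$ is the product of $c_2$, $J_n(1,-\infty)$, and the prefactor in (8) with $k$ in place of $d$. Reweighting by $\rho_3$ turns the law of $X$ into that of Proposition 2. Hence
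$$
\mathbb E\rho\ge\frac{e^{-3}}2\cdot\frac1{2e}=\frac{e^{-4}}4 .
$$

**Case $b_1\ge R$ and $k=1$.** The draw is exact, so $\rho=1$ and $\mathcal Z=\mathcal K_1(-q,a_1,b_1)$.

**Case $b_1\ge R$ and $k\ge2$.** Proposition 3 applies because $R\ge6k$. Let $(T,\rho')$ be the output of the recursive call, with constant $\mathcal Z'$. By (9) and the induction hypothesis, (12) holds with $\rho=\rho_1\rho'$ and $\mathcal Z=c_1\mathcal Z'$. Reweighting by $\rho'$ gives $T$ the law required in Proposition 3. Hence $\mathbb E\rho\ge e^{-3d^2/R}\,\mathbb E\rho'$.

The last case occurs fewer than $d$ times, so
$$
\mathbb E\rho\ge e^{-3d^3/R}\,e^{-4}/4=e^{-67/16}/4>1/300 .
$$
By (12), accepting $X$ with probability $\rho$ produces an exact draw.

Each recursive step costs an expected $O(d^3)$ operations, because the scalar generator of Devroye (2014) has uniformly bounded expected cost over all GIG parameters. After the first reduction to standard form, all parameters are diagonal, so no further eigendecomposition is needed. The first case occurs at most once per trial and costs an expected $O(n^4\log n)=O(d^{20}\log(2d))$ operations. The trials are independent and identically distributed, and Wald's identity gives the stated bound. ∎

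#### Proof of Proposition 5

Take $\widehat{\mathcal K}=\mathcal Z\rho$. Setting $h=1$ in (12) shows that it is unbiased. Since $\rho\le1$,
$$
\mathbb E\widehat{\mathcal K}^2\le\mathcal Z^2\,\mathbb E\rho=\mathcal K_d^2/\mathbb E\rho\le300\,\mathcal K_d^2 .
$$
The preceding proof gives $\mathcal Z$ explicitly, after multiplication by the factors $|GG^\top|^{-q}$ from (1). The only special functions in it are the gamma functions in (8) and at most $d$ values of $\mathcal K_1$.

By Chebyshev's inequality, the mean of $\lceil1200\,\varepsilon^{-2}\rceil$ copies has relative error at most $\varepsilon$ with probability at least $3/4$. The median of $O(\log(1/\delta))$ such means has the required accuracy. ∎

### A.2 Algorithms

The constants $R$ and $n$ are computed from the original dimension $d$ and stay fixed during the recursion. The reductions to standard form are deterministic and are computed once.

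**Algorithm 1** (rmgig: exact draw from $\mathrm{MGIG}_d(p,A,B)$).

1. If $p>0$, return $\mathrm{rmgig}(-p,B,A)^{-1}$.
2. Set $R=16d^3$ and $n=64d^5$.
3. Draw $(X,\rho)\gets\mathrm{trial}(-p,A,B)$ and $U\sim\mathrm{Unif}(0,1)$.
4. If $U\le\rho$, return $X$. Otherwise go to step 3.

**Algorithm 2** ($\mathrm{trial}(q,A,B)$: one weighted draw in dimension $k$).

1. Replace $(A,B)$ by its standard form, and store the matrix $G$ of Section 1.1.
2. If $b_1<R$:
   - Set $\nu=n+2q$ and $C=B(\nu I-B)^{-1}$.
   - Draw $u_1<\dots<u_n$ from (11), as in Lemma 4.
   - Draw independent $Z_j\sim\mathrm{Normal}(0,(A+e^{u_j}C^{-1})^{-1})$.
   - Set $X=\sum_jZ_jZ_j^\top$ and $\rho=\rho_2\rho_3$.
3. Otherwise, if $k=1$, draw $X\sim\mathrm{GIG}(-q,a_1,b_1)$ and set $\rho=1$.
4. Otherwise, in the notation of Proposition 3 for dimension $k$:
   - Draw $(T,\rho')\gets\mathrm{trial}(q,A_0,B_0-\Theta)$.
   - Draw $x\sim\mathrm{GIG}(\eta-q,a,b)$, and then $v\sim\mathrm{Normal}(0,(xA_0+bT^{-1})^{-1})$.
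   - Form $X$ and $\rho_1$ by (5), and set $\rho=\rho_1\rho'$.
5. Return $(GXG^\top,\rho)$.
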